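\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dSR}{d_{\mathrm{SR}}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}

\title[Failure of the Fathi--Siconolfi theorem]{Failure of the Fathi--Siconolfi theorem for control systems with nonholonomic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Euclidean regularity of subsolutions of the critical Hamilton--Jacobi equation for driftless control systems on the torus. For every family of $m<d$ smooth, pointwise independent H\"ormander vector fields on $\T^d$, we construct a smooth Lagrangian of Ma\~n\'e type that has no $C^1$ and no semiconcave critical subsolution. For systems of step two, Lipschitz continuity holds and cannot be improved to $C^1$. For each odd step $r\geq3$, we show that the H\"older exponent $1/r$ cannot be improved, even among systems with no nonzero singular control. For even $r\geq4$ we obtain the same bound, with no nonzero singular minimizer, when the vector fields are allowed to become dependent at one point. Finally, we give real-analytic examples on $\T^3$ with no nonzero singular control and no Lipschitz critical subsolution.
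\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find out how regular a critical subsolution can be chosen in the presence of nonholonomic constraints. We consider a system $\dot\gamma=F(\gamma)u$ on $\T^d$, generated by $m$ vector fields that satisfy the H\"ormander condition, together with a smooth Lagrangian of Ma\~n\'e type, $L(x,u)=\frac12|u-V(x)|^2+G(x)$. The critical equation is
\begin{equation}\label{eq:HJ}
\alpha[H]+H(x,D\chi(x))=0,\qquad x\in\T^d,
\end{equation}
where $H$ is the associated Hamiltonian and $\alpha[H]$ is the critical constant. Background on sub-Riemannian geometry can be found in \cite{ABB}.

Without constraints the answer is classical. Fathi and Siconolfi \cite{FS} proved that every Tonelli Hamiltonian on a compact manifold has a critical subsolution of class $C^1$. Bernard \cite{Be} improved this to $C^{1,1}$ and showed that $C^2$ may fail. With constraints, the critical constant and critical solutions were constructed, in various degrees of generality, in \cite{Go,AL2,CM1,SM}. The only general regularity estimate is Lipschitz continuity with respect to the sub-Riemannian distance, which gives the H\"older exponent $1/r$ for a system of step $r$.

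To go beyond this estimate, Cannarsa and Mendico \cite{CM2} develop Aubry--Mather theory under the assumption, called {\bf (S)}, that no nonzero singular control is minimizing. They point out the problem of the existence of $C^1$ critical subsolutions, which they do not expect in this setting, and they get around it by testing closed measures against semiconcave functions. To our knowledge, no example had decided the problem.

We obtain the following results.
\begin{enumerate}
\item The Fathi--Siconolfi theorem fails for \emph{every} smooth H\"ormander family of $m<d$ pointwise independent vector fields on $\T^d$. There are $V$ and $G$, arbitrarily small and supported in any given nonempty open set, such that no critical subsolution is $C^1$, semiconcave or semiconvex (Theorem~\ref{thm:universal}). This includes contact structures, for which {\bf (S)} always holds. In step two critical solutions are Lipschitz continuous (Proposition~\ref{prop:steptwo}), so the result is sharp in that case.
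\item In higher step, {\bf (S)} does not improve the general estimate. For every odd $r\geq3$ and every modulus $\omega(t)=o(t^{1/r})$, there is a system of step $r$ on $\T^9$, contact outside one point, with a Lagrangian for which no critical subsolution has modulus $O(\omega)$. For even $r\geq4$ we prove the same for a system on $\T^6$ that satisfies {\bf (S)} and whose rank drops at one point (Theorem~\ref{thm:sharp}). We do not know whether the drop of rank can be avoided for even $r$.
\item Analyticity does not restore Lipschitz continuity. For every even $r\geq4$ there are trigonometric polynomial data on $\T^3$, of step $r$ and contact outside a finite set, for which the best H\"older exponent of a critical subsolution is exactly $3/r$ (Theorem~\ref{thm:analytic}).
\end{enumerate}

The closest negative results that we know concern one particular value function. Montanari and Morbidelli \cite{MM} show that the sub-Riemannian distance in several Carnot groups loses semiconcavity along abnormal minimizers. Albano, Cannarsa and Scarinci \cite{ACS} prove that the minimum time function for H\"ormander vector fields is locally Lipschitz, or locally semiconcave, exactly when there are no singular time-optimal trajectories. Agrachev and Lee \cite{AL2} exhibit a discontinuous cost for a system with drift. Our statements concern all subsolutions at once, and they need no nonconstant singular curve.

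The source of the irregularity is the zero control. It is singular whenever $m<d$, it is allowed by {\bf (S)}, and it is minimizing at the rest points of the Aubry set. The semiconcavity theorem of \cite{CR} does not cover such minimizers. In particular, Example~\ref{ex:contact} shows that the semiconcavity of critical solutions stated in \cite[Lemma 3.3]{CM2} does not hold under {\bf (S)} alone. We make no claim against the conclusions of \cite{CM2} on horizontal differentiability and on the Mather set.

All the constructions use trajectories of very small action to prescribe the increment of every subsolution between nearby points. For the first result these trajectories spiral, infinitely slowly, onto a horizontal loop. To find the loop we use two known ideas: Coron's return method \cite{Co} and the genericity of nonsingular controls \cite{So,Co}. The second result rests on the one-sided rigidity behind Montgomery's abnormal minimizer \cite{Mo}, which is also the mechanism of the example in \cite{AL2}. The estimate in step two adapts the second variation argument of \cite{AL1}.

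Section~\ref{sec:assumptions} fixes the setting and contains three elementary lemmas. In Section~\ref{sec:C1} we construct the spirals and prove the first result. Section~\ref{sec:holder} is devoted to the optimal H\"older exponent, and Section~\ref{sec:analytic} to the real-analytic examples.

\section{Assumptions}\label{sec:assumptions}

Let $\T^d=(\R/2\pi\Z)^d$, let $f_1,\dots,f_m$ be $C^\infty$ vector fields on $\T^d$, and set $F=[f_1|\dots|f_m]$ and $\Delta(x)=F(x)\R^m$. A \emph{trajectory-control pair}, or simply a pair, consists of an absolutely continuous curve $\gamma$ and a square-integrable control $u$ such that
\[
\dot\gamma(t)=F(\gamma(t))u(t).
\]
The curve $\gamma$ is then called horizontal. Except in Theorem~\ref{thm:sharp}(ii), where the rank condition fails at one point, we assume the following.
\begin{itemize}
\item[{\bf (F)}] $F(x)$ has rank $m$ for all $x$, and the iterated Lie brackets of $f_1,\dots,f_m$ span $\R^d$ at every point.
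\end{itemize}
The \emph{step} is the least $r$ such that brackets of length at most $r$ suffice at every point. We write $\dSR$ for the sub-Riemannian distance. By the ball-box theorem \cite{ABB}, $\dSR(x,y)\leq C|x-y|^{1/k}$ near any point where brackets of length at most $k$ span $\R^d$.

The Lagrangian has the following form.
\begin{itemize}
\item[{\bf (L)}] $L(x,u)=\frac12|u-V(x)|^2+G(x)$, with $V\in C^\infty(\T^d;\R^m)$ and $G\in C^\infty(\T^d)$.
\end{itemize}
We set $W=L(\cdot,0)=\frac12|V|^2+G$, and we often prescribe $(V,W)$ instead of $(V,G)$. The Hamiltonian $H(x,p)=\sup_u\{\langle p,F(x)u\rangle-L(x,u)\}$ is
\begin{equation}\label{eq:H}
H=\tfrac12|F^*p+V|^2-W=\tfrac12|F^*p|^2+\langle V,F^*p\rangle-G.
\end{equation}

Given a pair and an interval $I=(a,b)$, the endpoint map $E$ sends a control on $I$ to the position at time $b$ of the trajectory that starts from $\gamma(a)$. The pair is \emph{regular} on $I$ if $DE(u)$ is onto, and \emph{singular} otherwise. It is singular if and only if some nonzero solution of the adjoint equation $\dot p=-\sum_iu_iDf_i(\gamma)^*p$ satisfies $F^*(\gamma)p\equiv0$. We will refer to two conditions.
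\begin{itemize}
\item[{\bf (S)}] No singular pair with $u\neq0$ minimizes the action $\int_I L(\gamma,u)\,dt$ among the pairs on $I$ with the same endpoints.
\item[{\bf (S$^*$)}] There is no singular pair with $u\neq0$.
\end{itemize}
Condition {\bf (S$^*$)} implies {\bf (S)} for every $L$. Condition {\bf (S)} also excludes nonzero singular minimizers with a free endpoint, which is the form used in \cite{CM2}.

\begin{definition}[\bf Critical subsolutions]
A function $\varphi\in C(\T^d)$ is \emph{dominated by $L-c$} if
\begin{equation}\label{eq:dom}
\varphi(\gamma(b))-\varphi(\gamma(a))\leq\int_a^bL(\gamma,u)\,dt-c(b-a)
\end{equation}
for every pair on every interval $[a,b]$. A pair that gives equality is \emph{calibrated}. The critical constant $\alpha[H]$ is the largest $c$ for which a dominated function exists. A \emph{critical subsolution} is a function dominated by $L-\alpha[H]$. It is a \emph{critical solution} if every point is the endpoint of a calibrated pair defined on $(-\infty,0]$.
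\end{definition}

Critical subsolutions are the continuous viscosity subsolutions of \eqref{eq:HJ}, by the suboptimality principle \cite[Chapter III]{BC}. They are Lipschitz continuous with respect to $\dSR$, and so belong to $C^{0,1/r}(\T^d)$. Critical solutions exist and are the fixed points of the Lax--Oleinik semigroup; see \cite[Section 4]{SM} for these last facts. If $\alpha[H]=0$ and $W(x)=0$, then the constant curve at $x$ has zero action. Such a \emph{rest point} lies in the projected Aubry set.

The first lemma produces subsolutions, and the second compares them.

\begin{lemma}\label{lem:verify}
Let $K\subset\T^d$ be closed, and let $\chi\in C(\T^d)$ be smooth outside $K$. Suppose that $\chi=0$, $V=0$ and $W\geq0$ on $K$, that $H(x,D\chi(x))\leq0$ outside $K$, and that $W$ vanishes somewhere. Then $\alpha[H]=0$ and $\chi$ is a critical subsolution.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $F^*D\chi$ is bounded outside $K$. Given a pair on $[a,b]$, let $\Omega=\{t:\gamma(t)\notin K\}$. On each component of $\Omega$ the function $\chi\circ\gamma$ is absolutely continuous, with derivative $\langle F^*D\chi,u\rangle\leq L(\gamma,u)$. Outside $\Omega$ we have $\chi\circ\gamma=0$ and $L(\gamma,u)\geq0$. Summing over the components gives \eqref{eq:dom} with $c=0$. A constant curve at a zero of $W$ rules out $c>0$.
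\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\alpha[H]=0$ and let $\varphi,\chi$ be critical subsolutions. If $(\gamma,u)$ is a pair on $[0,1]$ and $W\leq M$ along $\gamma$, with $M\geq0$, then
\[
|(\varphi-\chi)(\gamma(1))-(\varphi-\chi)(\gamma(0))|\leq2\sqrt{2M}\,\|u\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Run through $\gamma$ in time $T$, forwards or backwards. The action is at most
\[
\frac{\|u\|_{L^2}^2}{2T}+MT\mp\int_0^1\langle V(\gamma),u\rangle\,dt.
\]
Apply \eqref{eq:dom} to one function in the forward direction and to the other in the backward direction. Then add the two inequalities and take the infimum over $T>0$.
\end{proof}

\begin{lemma}\label{lem:contact}
Assume {\bf (F)} with $m=d-1$. If $\Delta$ is a contact distribution outside a finite set $K$, then {\bf (S$^*$)} holds.
\end{lemma}

\begin{proof}
Let $(\gamma,u)$ be singular, with adjoint arc $p$. Differentiating $\langle p,f_i(\gamma)\rangle=0$ gives $\sum_ju_j\langle p,[f_j,f_i](\gamma)\rangle=0$ a.e. The matrix $(\langle p,[f_j,f_i]\rangle)$ is invertible at contact points, so $u=0$ a.e.\ on $\{\gamma\notin K\}$. On $\{\gamma\in K\}$ we have $\dot\gamma=0$ a.e., hence $u=0$ a.e.\ by the rank condition.
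\end{proof}

\section{Nonexistence of differentiable subsolutions}\label{sec:C1}

In this section we prove the following theorem, in which $D^+$ and $D^-$ denote the Fr\'echet superdifferential and subdifferential.

\begin{theorem}\label{thm:universal}
Assume {\bf (F)} with $m<d$, and let $O\subset\T^d$ be a nonempty open set. There are $V$ and $G$, compactly supported in $O$ and arbitrarily small in $C^\infty$, and an embedded circle $\mathcal C\subset O$ with the following properties.
\begin{itemize}
\item[(i)] $\alpha[H]=0$, the circle $\mathcal C$ consists of rest points, and a Lipschitz critical subsolution exists.
\item[(ii)] Every critical subsolution $\varphi$ satisfies $D^+\varphi(x)=D^-\varphi(x)=\emptyset$ for all $x\in\mathcal C$.
\end{itemize}
\end{theorem}

The hypotheses force $m\geq2$ and $d\geq3$. They are in force until the end of the proof.

\subsection{Horizontal loops}

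By density, the regularity of a pair on $I$ can be tested on $C_c^\infty(I;\R^m)$. It is preserved by time reversal, by enlarging $I$, and by small perturbations of the control and of the initial point. The next lemma is a variant of known genericity results \cite{So,Co}; we include a short proof.

\begin{lemma}\label{lem:regular}
Let $(\gamma,u)$ be a smooth pair on $[a,b]$ and let $I=(a,b)$. There are $w\in C_c^\infty(I;\R^m)$, arbitrarily small in $C^1$, such that the pair with initial point $\gamma(a)$ and control $u+w$ is regular on $I$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the closure of $C_c^\infty(I;\R^m)$ in $C^1$. If the claim fails, the rank of $DE$ is less than $d$ on a neighborhood of $u$ in $u+\mathcal B$. The rank is locally constant at a point where it is maximal. By the rank theorem, there are a nonempty open set $\mathcal V\subset u+\mathcal B$ and a smooth function $g$, defined near $E(\mathcal V)$, with $Dg\neq0$ and $g\circ E=0$ on $\mathcal V$.

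For $v\in\mathcal V$ let $\gamma_v$ be the trajectory and $p_v$ the adjoint arc with $p_v(b)=Dg(E(v))$. For a vector field $Y$ put $h_Y(v,t)=\langle p_v(t),Y(\gamma_v(t))\rangle$. Since $D(g\circ E)=0$, we have $h_{f_i}\equiv0$ on $\mathcal V\times I$.

Suppose that $h_Y\equiv0$. Differentiation in $t$ gives $\sum_iv_i(t)h_{[f_i,Y]}(v,t)=0$. We differentiate this identity with respect to $v$ in a direction $w\in C_c^\infty(I;\R^m)$. By Gronwall's lemma, the variations of $\gamma_v$ and $p_v$ are bounded by $C\|w\|_{L^1}$. Hence
\[
\Big|\sum_iw_i(t)\,h_{[f_i,Y]}(v,t)\Big|\leq C\|w\|_{L^1}.
\]
We can prescribe $w(t)$ while making $\|w\|_{L^1}$ arbitrarily small, so $h_{[f_i,Y]}\equiv0$ for all $i$. By induction $p_v$ annihilates all brackets, which contradicts {\bf (F)}.
\end{proof}

\begin{lemma}\label{lem:loop}
There is a smooth $1$-periodic pair $(\gamma,u)$, regular on $(0,1)$, such that $\gamma$ embeds $\R/\Z$ into $O$. Moreover, there are smooth $1$-periodic functions $J$ and $w$ such that
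\begin{equation}\label{eq:lin}
\dot J=\sum_iu_iDf_i(\gamma)J+F(\gamma)w
\end{equation}
and $J(t)\notin\Delta(\gamma(t))$ for all $t$.
\end{lemma}

\begin{proof}
We will use the following consequence of the implicit function theorem. Suppose that a periodic pair is regular on $I$ and that $t_0\notin\overline I$ modulo $1$. Any small smooth periodic perturbation of the control can then be corrected, by a small smooth function supported in $I$, so that the trajectory leaving $\gamma(t_0)$ at time $t_0$ is again periodic. We call this \emph{closing on $I$}. All perturbations below are small enough to keep the open properties already obtained. We divide the proof into three steps.

\smallskip
\noindent{\bf (1).} Take $\gamma(0)\in O$ and a small control in $C_c^\infty((0,\frac12);\R^m)$ that does not vanish on the closure of $I_+=(\frac18,\frac38)$. By Lemma~\ref{lem:regular} we may assume that the pair is regular on $I_+$. Extend the control as an odd $1$-periodic function $u$. The trajectory is then even and $1$-periodic, lies in $O$, and is also regular on $I_-=(\frac58,\frac78)$.

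Since $m\geq2$, there are arbitrarily small $c\in\R^m$ with $-c\notin u(\R)$. Adding $c$ and closing on $I_+$, we obtain a control that never vanishes, so $\gamma$ is an immersion. Choose $N>4$ such that every loop close to $\gamma$ in $C^1$ is injective on all intervals of length $3/N$.

The closure of each $I_j=(j/N,(j+1)/N)$ misses the closure of $I_+$ or that of $I_-$. For $j=0,\dots,N-1$ in turn, apply Lemma~\ref{lem:regular} on $I_j$ and close on that interval, with $t_0=j/N$. The resulting periodic pair is regular on every $I_j$.

\smallskip
\noindent{\bf (2).} For each $j$ choose $d$ smooth controls supported in $I_j$ on which the differential of the endpoint map of $I_j$ is onto. Let $P$ be the span of the periodic extensions of all these controls. Consider the $\lambda=(x,w)\in\T^d\times P$ near $(\gamma(0),0)$ for which the trajectory $\gamma_\lambda$, with initial point $x$ and control $u+w$, is periodic. They form a manifold $\Lambda$. Its tangent vectors are the periodic solutions $(J,w)$ of the linearized equation with $w\in P$.

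If $t,t'\in\R/\Z$ are at distance greater than $2/N$, each of the two arcs between them contains some $I_j$. Hence the values $J(t)$ and $J(t')$ of a tangent vector can be prescribed independently. So $(\lambda,t,t')\mapsto\gamma_\lambda(t)-\gamma_\lambda(t')$ is a submersion for such $t,t'$. Its zero set has dimension $\dim\Lambda+2-d<\dim\Lambda$, and therefore projects onto a null subset of $\Lambda$. For $\lambda$ outside this subset, $\gamma_\lambda$ is an embedding. We fix such a $\lambda$ and rename its pair $(\gamma,u)$.

\smallskip
\noindent{\bf (3).} Suppose first that $d-m\geq2$. For every $t$, the evaluation $J\mapsto J(t)$ maps $T_\lambda\Lambda$ onto $\R^d$. Thus the condition $J(t)\in\Delta(\gamma(t))$ defines a submanifold of codimension at least two in $T_\lambda\Lambda\times\R/\Z$, and almost every tangent vector has the required property.

Suppose now that $d-m=1$. Let $\theta(t)$ be the covector $\det(f_1,\dots,f_m,\,\cdot\,)$ at $\gamma(t)$, and let $Z$ be smooth and periodic with $\langle\theta,Z\rangle=1$. Write $J=\zeta Z+F(\gamma)c$. Pairing \eqref{eq:lin} with $\theta$, we see that $J$ solves \eqref{eq:lin} for some $w$ if and only if
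\[
\dot\zeta=\mu_0\zeta+\langle\mu,c\rangle,
\]
where $\mu_0$ and $\mu$ are smooth periodic functions independent of $J$. If $\mu\equiv0$, every solution with $J(0)=0$ would stay in $\Delta$, contrary to regularity. So there is $k\in\R$ with $\int_0^1(\mu_0+k|\mu|^2)\,dt=0$. It suffices to take $\zeta(t)=\exp\int_0^t(\mu_0+k|\mu|^2)$ and $c=k\zeta\mu$.
\end{proof}

\subsection{Spirals}

We now thicken the loop into an annulus filled by horizontal spirals. Let $v(s)=e^{-1/s^2}$, with $v(0)=0$, and let $S_t$ be the flow of $\dot s=v(s)$. Note that $S_t(0)=0$ and $S_t'(0)=1$.

\begin{proposition}\label{prop:annulus}
There are $\delta>0$ and a smooth embedding $\Gamma:\R/\Z\times(-\delta,\delta)\to O$ such that
\begin{equation}\label{eq:annulus}
\partial_t\Gamma+v(s)\,\partial_s\Gamma\in\Delta(\Gamma),\qquad\partial_s\Gamma\notin\Delta(\Gamma).
\end{equation}
\end{proposition}

\begin{proof}
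Let $\gamma,u,J,w$ be given by Lemma~\ref{lem:loop}. Choose $w_1,\dots,w_d\in C_c^\infty((0,1);\R^m)$ whose images under $DE(u)$ form a basis, and put $c(s)=\gamma(0)+sJ(0)$. For small $s\in\R$ and $e\in\R^d$, and for $t$ near $[0,1]$, let $y(t;s,e)$ be the trajectory with $y(0;s,e)=c(s)$ and control
\[
u(t)+S_t(s)\,w(t)+\sum_ke_kw_k(t).
\]
The implicit function theorem gives a smooth function $e(s)$, with $e(0)=0$, such that $y(t;s):=y(t;s,e(s))$ satisfies $y(1;s)=c(S_1(s))$. Since $\partial_sy(t;0,0)=J(t)$ and $J(1)=J(0)$, we have $e'(0)=0$.

For $t$ near $0$, the curves $y(t+1;s)$ and $y(t;S_1(s))$ have the same control and the same value at $t=0$, so they coincide. Therefore $\Gamma(t,s)=y(t;S_{-t}(s))$ defines a smooth map that is $1$-periodic in $t$. The curves $t\mapsto\Gamma(t,S_t(s))$ are horizontal, which is the first property in \eqref{eq:annulus}. Finally, $\Gamma(t,0)=\gamma(t)$ and $\partial_s\Gamma(t,0)=J(t)\notin\Delta(\gamma(t))$. For small $\delta$ this gives the second property and shows that $\Gamma$ is an embedding.
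\end{proof}

\subsection{Construction of the Lagrangian}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\Sigma$ be the image of $\Gamma$. The proof has three steps.

\smallskip
\noindent{\bf (1).} We extend the coordinate $s$ to a function whose horizontal gradient is very small on $\Sigma$. Since $\partial_s\Gamma\notin\Delta$, there is a smooth covector field $\theta$ along $\Sigma$ with $F^*\theta=0$ and $\langle\theta,\partial_s\Gamma\rangle=1$. By \eqref{eq:annulus}, $\langle\theta,\partial_t\Gamma\rangle=-v(s)$. Let $\tau$ be a smooth covector field along $\Sigma$ with $\langle\tau,\partial_t\Gamma\rangle=1$ and $\langle\tau,\partial_s\Gamma\rangle=0$. Then $\xi=\theta+v(s)\tau$ and $a=F^*\tau$ satisfy
\[
\langle\xi,\partial_t\Gamma\rangle=0,\qquad\langle\xi,\partial_s\Gamma\rangle=1,\qquad F^*\xi=v(s)\,a.
\]
After decreasing $\delta$, the points $x=\Gamma(t,s)+\nu$, with $|s|<\delta$, $\nu$ normal to $\Sigma$ and $|\nu|<\delta$, form a tubular neighborhood $U\Subset O$. We may assume that $t,s,\nu,\xi,a$ are smooth functions of $x$ near $\overline U$. Set $z(x)=s+\langle\xi(t,s),\nu\rangle$. On $\Sigma$ we have $z=s$ and $Dz=\xi$. Hence
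\begin{equation}\label{eq:z}
|F^*Dz-v(z)\,a|\leq C|\nu|\qquad\text{on }U.
\end{equation}

\smallskip
\noindent{\bf (2).} Let $g(s)=s\sin(\log|s|)$, with $g(0)=0$. This function is Lipschitz continuous, and its derivatives grow at most like powers of $1/|s|$. So $vg'$ extends to a $C^\infty$ function that vanishes at $0$. Let $\psi\in C_c^\infty(U)$ be equal to $1$ on $U'=\{|s|<\delta/2,\ |\nu|<\delta/2\}$, and define
\[
\chi=\psi\,g(z),\qquad V=-\psi\,(vg')(z)\,a.
\]
Then $\chi$ is Lipschitz continuous and $V$ is smooth. Both vanish on the closed set $K=\{z=0\}\cup(\T^d\setminus U)$. Outside $K$, the vector $F^*D\chi+V$ is bounded and vanishes off $\spt\psi$. By \eqref{eq:z}, on $U'\setminus K$ we have
\[
|F^*D\chi+V|=|g'(z)|\,|F^*Dz-v(z)a|\leq C|\nu|.
\]
Let $\kappa\geq0$ be a smooth function on $\R$ that vanishes exactly on $[-\delta/4,\delta/4]$, and let $\tilde\psi\in C_c^\infty(U)$ be nonnegative and equal to $1$ on $\spt\psi$. Set
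\[
W=C_0\,\tilde\psi\,\big(|\nu|^2+\kappa(s)\big).
\]
The function $|\nu|^2+\kappa(s)$ is bounded away from zero on $\spt\psi\setminus U'$. Thus, for $C_0$ large, $\frac12|F^*D\chi+V|^2\leq W$ outside $K$. Lemma~\ref{lem:verify} gives (i), with $\mathcal C=\Gamma(\R/\Z\times\{0\})$. Replacing $(\chi,V,W)$ by $(\eps\chi,\eps V,\eps^2W)$ makes the data as small as we wish and does not affect the argument below.

\smallskip
\noindent{\bf (3).} Let $\varphi$ be any critical subsolution. Fix $t_0$ and $0<|s|\leq\delta/4$. Consider the horizontal curve $t\mapsto\Gamma(t_0+t,S_t(s))$, for $t\leq0$ if $s>0$ and for $t\geq0$ if $s<0$. Along it $W=0$, and $S_t(s)\to0$ as $|t|\to\infty$. By Lemma~\ref{lem:rigid} with $M=0$, the function $\varphi-\chi$ is constant on this curve. Letting $|t|\to\infty$ through the integers, we obtain
\[
\varphi(\Gamma(t_0,s))-\varphi(\Gamma(t_0,0))=s\sin(\log|s|).
\]
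If $p\in D^+\varphi(\Gamma(t_0,0))$ and $\ell=\langle p,\partial_s\Gamma(t_0,0)\rangle$, then $s\sin(\log|s|)\leq\ell s+o(|s|)$. Positive $s$ give $\ell\geq1$ and negative $s$ give $\ell\leq-1$, a contradiction. The argument for $D^-\varphi$ is the same.
\end{proof}

\begin{corollary}
Assume {\bf (F)}. The following properties are equivalent.
\begin{itemize}
\item[(i)] $m=d$.
\item[(ii)] Every Lagrangian as in {\bf (L)} has a $C^1$ critical subsolution.
\item[(iii)] Every Lagrangian as in {\bf (L)} has a semiconcave critical subsolution.
\end{itemize}
\end{corollary}

\begin{proof}
If $m=d$, then $H$ is a Tonelli Hamiltonian, and there is a $C^{1,1}$ critical subsolution by \cite{Be}. If $m<d$, Theorem~\ref{thm:universal} rules out (ii) and (iii), because $C^1$ functions and semiconcave functions have a nonempty superdifferential at every point.
\end{proof}

For the standard contact structure the mechanism can be written down explicitly.

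\begin{example}\label{ex:contact}
On $\T^3$ let $f_1=\partial_y$ and $f_2=\cos y\,\partial_x+\sin y\,\partial_z$, so that {\bf (S$^*$)} holds by Lemma~\ref{lem:contact}. Set
\[
V=\big(0,\,-v(\sin z)\sgn(\sin z)\cos z\big),\qquad W=\tfrac12\big(\sin y-v(\sin z)\big)^2.
\]
These data are smooth, and Lemma~\ref{lem:verify} applies to $\chi=|\sin z|$ and $K=\{\sin z=0\}$. The function $W$ vanishes on the smooth torus $\Sigma=\{y=\arcsin v(\sin z)\}$. The curves in $\Sigma$ with $\dot x=\cos y$ and $\dot z=v(\sin z)$ are horizontal. Two of them are the circles $z=0$ and $z=\pi$, and each of the others accumulates on both circles. By Lemma~\ref{lem:rigid}, every critical subsolution coincides on $\Sigma$ with $|\sin z|$ up to a constant. In particular, no critical solution is semiconcave.
\end{example}

\section{Optimal H\"older exponent}\label{sec:holder}

In this section we show that critical solutions are Lipschitz continuous in step two, whereas in higher step the exponent $1/r$ may be the best possible for all critical subsolutions.

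\subsection{Systems of step two}

For the squared sub-Riemannian distance, the analogue of the next result is due to Agrachev and Lee \cite{AL1}. We give the proof for the Lagrangians considered here.

\begin{proposition}\label{prop:steptwo}
Assume {\bf (F)} and {\bf (L)}, with step $r=2$. Then every critical solution is Lipschitz continuous.
\end{proposition}

\begin{proof}
Let $\chi$ be a critical solution. A continuous function with bounded proximal subgradients is Lipschitz continuous \cite[Theorem 1.7.3]{CLSW}. So it suffices to bound $p=D\phi(x)$ whenever $\phi$ is smooth and $\chi-\phi$ has a local minimum at $x$. The constants below do not depend on $x$, $\phi$ or $\tau$.

Let $\tau\in(0,1]$, and let $(\gamma,u)$ be calibrated on $[0,\tau]$ with $\gamma(\tau)=x$. Since $\chi$ is Lipschitz continuous with respect to $\dSR$, we have $|F^*(x)p|\leq C$. For the same reason $L(\gamma,u)-\alpha[H]\leq C|u|$ a.e., so $\|u\|_\infty\leq C$.

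Let $E$ be the endpoint map and $\mathcal J$ the action, both with initial point $\gamma(0)$. Then $\mathcal J-\phi\circ E$ has a local minimum at $u$. Hence
\begin{equation}\label{eq:second}
\langle p,D^2E(u)(w,w)\rangle\leq D^2\mathcal J(u)(w,w)\leq C\|w\|_{L^2}^2\qquad(w\in\ker DE(u)).
\end{equation}
For such $w$ the second variation formula \cite[Section 20.3]{AS} reads
\[
D^2E(u)(w,w)=\sum_{i,j}\iint_{0<s<t<\tau}w_i(s)\,w_j(t)\,[g_i^s,g_j^t](x)\,ds\,dt,
\]
where $g_i^t$ is the push-forward of $f_i$ by the flow of the control $u$ from time $t$ to time $\tau$. In particular, $\|g_i^t-f_i\|_{C^1}\leq C\tau$.

Fix $i\neq j$, and let $w$ have only the two components
\[
w_i(t)=\sum_{k=1}^{d+1}c_k\cos\frac{2\pi kt}{\tau},\qquad w_j(t)=\pm\sum_{k=1}^{d+1}c_k\sin\frac{2\pi kt}{\tau},
\]
where the sign is that of $\langle p,[f_i,f_j](x)\rangle$. Choose the unit vector $c\in\R^{d+1}$ so that $w\in\ker DE(u)$. Then $\|w\|_{L^2}^2=\tau$, $\|w\|_{L^1}\leq\tau$, and
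\[
\iint_{0<s<t<\tau}\big(w_i(s)w_j(t)-w_j(s)w_i(t)\big)\,ds\,dt=\pm\sum_k\frac{c_k^2\tau^2}{2\pi k}.
\]
So \eqref{eq:second} gives $\tau^2|\langle p,[f_i,f_j](x)\rangle|\leq C\tau+C\tau^3|p|$. As the step is two, it follows that $|p|\leq C/\tau+C\tau|p|$. We conclude by fixing $\tau$ small.
\end{proof}

\subsection{Systems of higher step}

\begin{theorem}\label{thm:sharp}
Let $r\geq3$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)=o(t^{1/r})$ as $t\to0$. There are a smooth H\"ormander family $F$ of step $r$ on $\T^d$ and a Lagrangian as in {\bf (L)} such that no critical subsolution $\varphi$ satisfies an estimate
\[
|\varphi(q)-\varphi(q')|\leq C\,\omega(|q-q'|)\qquad(q,q'\in\T^d).
\]
Moreover, the following holds.
\begin{itemize}
\item[(i)] If $r$ is odd, then $d=9$, $m=8$, and $\Delta$ is a contact distribution outside one point. Conditions {\bf (F)} and {\bf (S$^*$)} are satisfied.
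\item[(ii)] If $r$ is even, then $d=m=6$ and $F$ is invertible outside one point. Condition {\bf (S)} is satisfied.
\end{itemize}
\end{theorem}

We first describe a local model. Write $q=(x,y,z,a)\in\R^d$, with $x\in\R^3$ and $y,z\in\R$. In case (i) we take $a\in\R^4$, and in case (ii) $a\in\R$. Put
\[
\beta=(-x_2,x_1,1),\qquad R=(-x_2,x_1,0),\qquad\rho=(x_1^2+x_2^2)^{1/2},
\]
so that $\langle\beta,R\rangle=\rho^2$. The model depends on two smooth functions, $b=b(x)\geq0$ and $\eta=\eta(|q|)\geq0$. In case (i) we set $Z=(y^{r-1}+b)\partial_z$ and
\begin{gather*}
f_i=\partial_{x_i}+\beta_iZ+\eta a_i\partial_z\quad(i\leq3),\\
f_4=\partial_y+\eta a_4\partial_z,\qquad f_{4+i}=\partial_{a_i}\quad(i\leq4).
\end{gather*}
In case (ii) we set $Z=(y^{r-1}+b)\partial_z+y^2\partial_a$ and
\[
f_i=\partial_{x_i}+\beta_iZ\quad(i\leq3),\qquad f_4=\partial_y,\qquad f_5=\eta\partial_z,\qquad f_6=\eta\partial_a.
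\]
We denote by $F_0$ the family obtained for $\eta\equiv0$.

The even powers of $y$ make the motion along $R$ one-sided. This is expressed by the following barrier, which grows like $z^{1/r}$ down to the scale $z=\zeta^r$.

\begin{lemma}\label{lem:barrier}
There is a constant $C_1$, depending only on $r$, with the following property. For each $\zeta\in(0,1]$ there is a smooth function $\Phi_\zeta$ of $(y,z,a)$ such that, wherever $|q|\leq1$ and $b\leq\zeta^{r-1}$, the function $\Theta=Z\Phi_\zeta$ satisfies
\begin{gather}
|\Phi_\zeta|\leq C_1,\qquad\Theta\geq0,\qquad|F_0^*D\Phi_\zeta|^2\leq C_1\Theta,\label{eq:bar1}\\
\Theta\geq b\,\zeta^{1-r}/C_1\qquad\text{if }|y|,|z|,|a|\leq2\zeta^r.\label{eq:bar2}
\end{gather}
\end{lemma}

\begin{proof}
For $k\geq3$, $s\in\R$ and $M>0$, put $N_k(s,M)=(s^2+M^{2k})^{1/(2k)}$ and $\Psi_k(s,M)=sN_k^{1-k}$. Direct differentiation gives
\begin{equation}\label{eq:Psi}
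|\Psi_k|\leq N_k,\qquad\tfrac1kN_k^{1-k}\leq\partial_s\Psi_k\leq N_k^{1-k},\qquad|\partial_M\Psi_k|\leq k\Big(\frac M{N_k}\Big)^{2k-1}.
\end{equation}
Set $M_k=(y^{2k}+\zeta^{2k})^{1/(2k)}$, so that $\partial_yM_k=(y/M_k)^{2k-1}$.

In case (i) let $\Phi_\zeta=\Psi_r(z,M_r)$ and $N=N_r(z,M_r)$. Since $r-1$ is even, \eqref{eq:Psi} yields
\[
\frac1r\Big(\frac yN\Big)^{r-1}+\frac{b}{rN^{r-1}}\leq\Theta\leq2,\qquad|\partial_y\Phi_\zeta|\leq r\Big(\frac{|y|}N\Big)^{2r-1}.
\]

In case (ii) let $M=N_3(a,M_3)=(a^2+y^6+\zeta^6)^{1/6}$, $N=N_r(z,M)$, and
\[
\Phi_\zeta=(r+6)\,\Psi_3(a,M_3)+\Psi_r(z,M).
\]
We have $|\partial_aM|\leq1/(3M^2)$ and $|\partial_yM|=(|y|/M)^5$. The contribution of the first summand to $\Theta$ lies between $\frac{r+6}3(y/M)^2$ and $(r+6)(y/M)^2$. For the second summand,
\[
\big|y^2\partial_a[\Psi_r(z,M)]\big|\leq\frac r3\Big(\frac yM\Big)^2,\qquad\big|y^{r-1}\partial_z[\Psi_r(z,M)]\big|\leq\Big(\frac yM\Big)^2.
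\]
Therefore
\[
\Big(\frac yM\Big)^2+\frac{b}{rN^{r-1}}\leq\Theta\leq C,\qquad|\partial_y\Phi_\zeta|\leq C\Big(\frac{|y|}M\Big)^5.
\]

In both cases, the only nonzero components of $F_0^*D\Phi_\zeta$ are $\beta_i\Theta$ and $\partial_y\Phi_\zeta$, so \eqref{eq:bar1} follows. If $|y|,|z|,|a|\leq2\zeta^r$, then $N\leq C\zeta$, which gives \eqref{eq:bar2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We place one barrier near each member of a sequence of circles that shrink to the origin. The proof has five steps.

\smallskip
\noindent{\bf (1). The cells.} For $n\geq1$ let $\rho_n=4^{-n}$, $\eps_n=\rho_n/4$, and
\[
\delta_n(q)=(\rho-\rho_n)^2+x_3^2+y^2+z^2+|a|^2,\qquad U_n=\{\delta_n<\eps_n^2\}.
\]
On $U_n$ the quantities $\rho$, $|x|$ and $|q|$ lie between $3\rho_n/4$ and $5\rho_n/4$. In particular, the sets $U_n$ are disjoint. Fix $\psi_n,\vartheta_n\in C_c^\infty(U_n;[0,1])$ with $\psi_n=1$ on $\{\delta_n\leq\eps_n^2/4\}$ and $\vartheta_n=1$ on $\spt\psi_n$. Fix also $\kappa_n\in C_c^\infty((\rho_n/2,2\rho_n);[0,1])$ equal to $1$ on $[3\rho_n/4,5\rho_n/4]$.

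We will choose positive numbers $s_n,c_n,\Lambda_n,\zeta_n$, in this order, and set
\begin{gather*}
V=\sum_ns_n\vartheta_n\,(R,0),\qquad G=\sum_ns_n\vartheta_n\,(\delta_n-\zeta_n^{2r}),\\
b=\sum_n\Lambda_n\zeta_n^{3r-1}\kappa_n(|x|),\qquad\chi=-\sum_nc_n\psi_n\Phi_{\zeta_n}.
\end{gather*}
First take $s_n$ so small that the $n$-th terms of $V$ and $G$ have $C^n$ norm at most $2^{-n}$, whatever the value of $\zeta_n\in(0,1]$. Once $\Lambda_n$ is fixed, we will take $\zeta_n$ so small that the $n$-th term of $b$ has $C^n$ norm at most $2^{-n}$ and
\begin{equation}\label{eq:zeta1}
\Lambda_n\zeta_n^{2r}\leq1,\qquad4\zeta_n^{2r}\leq\eps_n^2/4.
\end{equation}
Then $V$, $G$ and $b$ are smooth and flat at the origin, and $b\leq\zeta_n^{r-1}$ on $U_n$.

\smallskip
\noindent{\bf (2). The subsolution.} Let $H_0$ be the Hamiltonian \eqref{eq:H} of the family $F_0$. On $\spt\psi_n$ we have $\langle V,F_0^*D\Phi_{\zeta_n}\rangle=s_n\rho^2\Theta$ and $\rho^2\geq\rho_n^2/2$. Moreover, $D\psi_n$ vanishes unless $\delta_n\geq\eps_n^2/4$. For $c_n\leq1$, \eqref{eq:bar1} therefore gives, on $\spt\psi_n$,
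\[
H_0(q,D\chi)\leq-c_n\psi_n\Theta\big(\tfrac12s_n\rho_n^2-C_1c_n\big)+C_n'c_n\delta_n-s_n\delta_n+s_n\zeta_n^{2r}.
\]
Here $C_n'$ bounds the terms containing $D\psi_n$ and does not depend on $c_n,\Lambda_n,\zeta_n$. Fix $c_n\leq2^{-n}$ with $C_1c_n\leq s_n\rho_n^2/4$ and $C_n'c_n\leq s_n/2$, and put $\Lambda_n=8C_1/(c_n\rho_n^2)$. Then
\[
H_0(q,D\chi)\leq s_n\big(\zeta_n^{2r}-\tfrac14c_n\rho_n^2\psi_n\Theta-\tfrac12\delta_n\big).
\]
If $\delta_n\geq4\zeta_n^{2r}$, the right-hand side is at most $-s_n\zeta_n^{2r}$. Otherwise $\psi_n=1$ by \eqref{eq:zeta1}, and $\Theta\geq\Lambda_n\zeta_n^{2r}/C_1$ by \eqref{eq:bar2}, which gives the same bound. Hence
\begin{equation}\label{eq:strict}
H_0(q,D\chi)<0\qquad\text{on }\spt\psi_n.
\end{equation}
At all other points $q\neq0$ we have $D\chi=0$ and $G\geq0$. Since $|\chi|\leq C_1c_n$ on $U_n$, the function $\chi$ is continuous and vanishes at the origin. It is smooth elsewhere.

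\smallskip
\noindent{\bf (3). An almost closed trajectory.} Start from the point $q_n$ with $x=(\rho_n,0,0)$ and $(y,z,a)=0$, and use the feedback $u=V$ up to the time
\[
T_n=\frac{\zeta_n^{1-2r}}{2s_n\rho_n^2\Lambda_n}.
\]
Whatever $\eta$ is, $y$ and $a$ stay equal to zero, $x$ rotates with period $2\pi/s_n$, and $\dot z=s_n\rho_n^2\Lambda_n\zeta_n^{3r-1}$. Thus $0\leq z\leq\zeta_n^r/2$ and $L=G\leq-\frac34s_n\zeta_n^{2r}$ along this trajectory.

Take $\zeta_n$ so small that $T_n\geq4\pi/s_n$, and stop at a multiple of $2\pi/s_n$ in $[T_n/2,T_n]$. The final point $q_n'$ satisfies $|q_n'-q_n|\leq\zeta_n^r$. The action is at most $-k_n\zeta_n$, where $k_n=3/(16\rho_n^2\Lambda_n)$ does not depend on $\zeta_n$. Since $\omega(n\zeta^r)=o(\zeta)$ for fixed $n$, we can impose as a last condition on $\zeta_n$ that
\begin{equation}\label{eq:zeta2}
k_n\zeta_n>n\,\omega(n\zeta_n^r).
\end{equation}

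\smallskip
\noindent{\bf (4). The choice of $\eta$.} By \eqref{eq:strict} and compactness, there are $\eta_n>0$ such that $H(q,D\chi)\leq0$ on $\spt\psi_n$ as soon as $0\leq\eta\leq\eta_n$ there. We choose $\eta$ smooth and nondecreasing in $|q|$, flat at the origin, positive elsewhere, at most $\eta_n$ on $U_n$, and equal to $1$ for $|q|\geq1/2$. For instance, let $\eta=\sum_je_j\varrho_j(|q|)$, where $\varrho_j$ increases from $0$ to $1$ on $[3\rho_j/2,2\rho_j]$, the numbers $e_j>0$ are sufficiently small for $j\geq2$, and $\sum_je_j=1$. Then $H(q,D\chi)\leq0$ for all $q\neq0$.

Since $b$ and $\eta$ are flat, they do not affect the brackets at the origin. There $(\operatorname{ad}f_4)^{r-1}f_3=(r-1)!\,\partial_z$, and in case (ii) also $(\operatorname{ad}f_4)^2f_3=2\partial_a$. Shorter brackets have no $\partial_z$ component at the origin, because the $\partial_z$ components of the $f_i$ vanish there to order at least $r-1$. So the step at the origin is exactly $r$.

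\smallskip
\noindent{\bf (5). Passage to the torus.} In case (ii), view the unit ball as a subset of $\T^6$. Multiply $Z$ by a cutoff function supported in this ball and equal to $1$ for $|q|\leq1/2$, and extend $\eta$ by $1$. Then $|\det F|=\eta^2$ vanishes only at the origin. A singular trajectory must therefore stay at the origin, where $L=\frac12|u|^2$. It is minimizing only if $u=0$, so {\bf (S)} holds.

In case (i), put $\xi=(x,y)$ and $P(\xi)=((y^{r-1}+b)\beta,0)\in\R^4$. The model distribution is the kernel of
\[
\theta_\eta=dz-\sum_{i=1}^4(P_i+\eta a_i)\,d\xi_i.
\]
The change of variable $a\mapsto a+P(\xi)$ shows that $\theta_1$ is the standard contact form on $\R^9$. The form $\theta_\eta$ is the pull-back of $\theta_1$ by $(\xi,z,a)\mapsto(\xi,z,\eta a)$. The Jacobian of this map is $\eta^3(\eta+\eta'|a|^2/|q|)$, which is positive for $q\neq0$. So $\theta_\eta$ is a contact form outside the origin.

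Every almost contact structure on a closed manifold is homotopic to a contact structure \cite[Theorem 1.1]{BEM}. Applied to a constant almost contact structure, this gives a contact distribution $\Delta_1$ on $\T^9$ that is trivial as a vector bundle. By Darboux's theorem and the dilations of the standard structure, there is an embedding $\iota$ of the ball $B_2\subset\R^9$ into $\T^9$ that sends $\ker\theta_1$ to $\Delta_1$. Since $B_2$ is contractible, $\Delta_1$ has a global frame that agrees on $\iota(B_1)$ with the model frame for $\eta\equiv1$. On $\iota(B_1)$ we replace it by the model frame for our function $\eta$; the two agree for $|q|\geq1/2$. The resulting family satisfies {\bf (F)} and has step $r$. It satisfies {\bf (S$^*$)} by Lemma~\ref{lem:contact}.

In both cases we transport $V$, $G$, $\chi$, $q_n$ and $q_n'$ to the torus and extend the functions by zero. Lemma~\ref{lem:verify}, whose proof does not use the rank condition, applies with $K$ equal to the origin and gives $\alpha[H]=0$. For large $n$, the distance between $q_n$ and $q_n'$ in the torus is at most $n\zeta_n^r$. By Step (3) and \eqref{eq:zeta2}, every critical subsolution $\varphi$ then satisfies
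\[
\varphi(q_n)-\varphi(q_n')\geq k_n\zeta_n>n\,\omega(|q_n-q_n'|).\qedhere
\]
\end{proof}

\section{Real-analytic systems}\label{sec:analytic}

The previous constructions rely on flat functions. In this section we show that Lipschitz continuity can also be lost with analytic data, in the lowest possible dimension.

Fix an even integer $r\geq4$ and let $\sigma=3/r$. On $\T^3$ write
\begin{gather*}
X=\sin x,\qquad Y=\sin y,\qquad Z=\sin z,\qquad w=X^{2r},\\
\eta=Z^{2r+2}+w^{2r+2},\qquad B=2\sigma\,w^{2r+1}X^6=2\sigma\,w^{2r+1+\sigma}.
\end{gather*}
We consider the trigonometric polynomial data
\begin{equation}\label{eq:data}
\begin{gathered}
f_1=\partial_y,\qquad f_2=\cos y\,\partial_x+(Y^{r-1}+\eta Y)\,\partial_z,\\
V=(0,\,-YB\cos z),\qquad W=C_0\big(Y^4+(Z^2-w^2)^4\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:analytic}
The vector fields in \eqref{eq:data} satisfy {\bf (F)} and {\bf (S$^*$)} and have step $r$. If $C_0$ is large enough, there is a critical subsolution in $C^{0,3/r}(\T^3)$, and there is none in $C^{0,\sigma'}(\T^3)$ for any $\sigma'>3/r$.
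\end{theorem}

\begin{proof}
We divide the proof into three steps.

\smallskip
\noindent{\bf (1).} Up to sign, the determinant of $f_1,f_2,[f_1,f_2]$ is
\[
\eta+Y^{r-2}\big((r-1)\cos^2y+\sin^2y\big).
\]
It vanishes only on the finite set $K=\{X=Y=Z=0\}$, so $\Delta$ is a contact distribution outside $K$. At the points of $K$ we have $f_2=\pm\partial_x$, the $\partial_z$ component of $f_2$ vanishes to order $r-1$, and that of $(\operatorname{ad}f_1)^{r-1}f_2$ equals $\pm(r-1)!$. Hence {\bf (F)} holds and the step is $r$. Lemma~\ref{lem:contact} gives {\bf (S$^*$)}.

\smallskip
\noindent{\bf (2).} Let $\psi\in C_c^\infty((-3,3))$ be even and equal to $1$ on $[-2,2]$. Define
\[
\chi=\sgn(Z)\,|Z|^\sigma\,\psi\Big(\frac{Y^r}Z\Big)\,\psi\Big(\frac{w^{2r}}Z\Big),
\]
with $\chi=0$ for $Z=0$. As a function of $(X,Y,Z)\in[-1,1]^3$, it is continuous, and smooth outside the origin. On its support we have
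\begin{equation}\label{eq:horn}
Y^r\leq3|Z|,\qquad w^{2r}\leq3|Z|,\qquad|\chi_Z|\leq C|Z|^{\sigma-1}.
\end{equation}
In particular, $|Y^{r-1}\chi_Z|\leq CY^2$. The derivative $\chi_Y$ vanishes unless $2|Z|\leq Y^r$, so
\[
|\chi_Y|\leq C|Z|^\sigma/|Y|\leq CY^2.
\]
The derivative $\chi_X$ vanishes unless $2|Z|\leq w^{2r}$. In that region $|Z|\leq w/2$, so
\[
|\chi_X|\leq C|Z|^\sigma/|X|\leq Cw^6/|X|\leq Cw^4\leq C(Z^2-w^2)^2.
\]
These bounds show in particular that $\chi\in C^{0,\sigma}(\T^3)$.

Next, we claim that
\begin{equation}\label{eq:claim}
|\eta\chi_Z-B|\leq C\big(|Y|+|Z^2-w^2|\big)\qquad\text{outside }K.
\end{equation}
By \eqref{eq:horn}, $|\eta\chi_Z|\leq C\eta/|Z|\leq C(Z^2+w^2)$ on the support of $\chi$. Since $B\leq Cw^2$, the left-hand side of \eqref{eq:claim} is always at most $C(Z^2+w^2)$. This proves the claim outside the region $w/2\leq|Z|\leq2w$. It also proves it in the part of this region where $Y^r\geq2|Z|$. In the remaining part the arguments of both cutoff functions lie in $[-2,2]$, so $\chi_Z=\sigma|Z|^{\sigma-1}$. With $\lambda=|Z|/w\in[\frac12,2]$ we then obtain
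\begin{align*}
|\eta\chi_Z-B|&=\sigma w^{2r+1+\sigma}\big|\lambda^{\sigma-1}(\lambda^{2r+2}+1)-2\big|\\
&\leq Cw^2|\lambda-1|\leq C|Z^2-w^2|,
\end{align*}
and \eqref{eq:claim} follows.

The two components of $F^*D\chi+V$ are
\[
\chi_Y\cos y\qquad\text{and}\qquad\chi_X\cos x\cos y+\big(Y^{r-1}\chi_Z+Y(\eta\chi_Z-B)\big)\cos z.
\]
By the above estimates, both are bounded by $C(Y^2+(Z^2-w^2)^2)$. For $C_0$ large we thus have $H(\cdot,D\chi)\leq0$ outside $K$. By Lemma~\ref{lem:verify}, $\alpha[H]=0$ and $\chi$ is a critical subsolution.

\smallskip
\noindent{\bf (3).} Let $\varphi$ be any critical subsolution. Consider the two arcs
\[
q_\pm(x)=\big(x,\,0,\,\pm\arcsin(\sin^{2r}x)\big),\qquad0\leq x<\pi/2,
\]
which meet at the origin. Fix $q=q_\pm(x)$ with $x>0$. Then $W(q')\leq C|q'-q|^4$ for all $q'$, and $\Delta$ is a contact distribution near $q$. So a nearby point $q'$ is joined to $q$ by a geodesic of length $\ell\leq C_q|q'-q|^{1/2}$, along which $W\leq C\ell^4$. Lemma~\ref{lem:rigid} gives
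\[
|(\varphi-\chi)(q')-(\varphi-\chi)(q)|\leq C\ell^3\leq C_q'|q'-q|^{3/2}.
\]
Therefore $\varphi-\chi$ has zero derivative along each open arc. By continuity it is equal, on both arcs, to its value at the origin. Consequently,
\[
\varphi(q_+(x))-\varphi(q_-(x))=2w^{3/r},\qquad|q_+(x)-q_-(x)|=2\arcsin w.
\]
Letting $x\to0$, we conclude that $\varphi\notin C^{0,\sigma'}(\T^3)$ for $\sigma'>3/r$.
\end{proof}

\end{document}
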